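# On the Solvability of Non-Monotone Variational Inequalities with Singular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give existence results for non-monotone Variational Inequalities (VIs) whose Jacobians may be singular. A theorem of Arefizadeh and Nedić requires a closed range and a non-singular Jacobian away from the zeros. We show that non-singularity on a dense set suffices if the determinant does not change sign locally. For Lipschitz mappings of $\mathbb R^m$, we replace both requirements by one integral condition: the mean determinant over the cubes of a grid is at least $c(1+\|x\|)^{-\beta}$, with $\beta<1/(m+1)$. If the determinant is non-negative, $\beta<1/m$ suffices. Both exponents are sharp for every $m\ge2$.

## 1 Introduction

A VI over an unbounded set need not have a solution, and few existence criteria are available without monotonicity. Arefizadeh and Nedić [1, Theorem 2] proved that a continuously differentiable $F:\mathbb R^m\to\mathbb R^m$ has a zero if its range is closed and $\nabla F(x)$ is non-singular whenever $F(x)\ne0$. They extended this to constrained VIs through the natural and normal mappings. For norm-coercive normal mappings, they later weakened non-singularity to the absence of stationary points of the squared residual other than zeros [2, Theorem 6]. These proofs examine a point of least residual, as in the normal solvability theory of Pohožaev [17] and Browder [3].

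Singular points are allowed in some related surjectivity theorems. For $C^1$ mappings with closed range, Liu and Liu [13] allow finitely many, and Shi and Yu [21] allow a set of dimension less than $m-1$. Nijenhuis and Richardson [15] allow any non-negative determinant that is not identically zero, but they require properness, which here means norm-coercivity (see also [4]). Hadamard's theorem [11] and its nonsmooth version [18] make no assumption on the range, but they require non-singularity at every point.

In this paper, we determine how far the two hypotheses of [1, Theorem 2] can be relaxed through the sign and the averages of the determinant. Our contributions are the following.

(1) An existence theorem for locally Lipschitz mappings with closed range, whose singular set may have positive measure (Theorem 1, Corollary 1).

(2) An existence theorem for Lipschitz mappings that assumes no closed range, no coercivity, and no pointwise condition on the determinant (Theorem 2).

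(3) Versions of both theorems for constrained VIs (Corollaries 2–4).

(4) Constructions showing that the two exponents in Theorem 2 are optimal in every dimension $m\ge2$ (Theorem 3).

Theorem 1 and Corollary 2 contain Theorems 2–3 and Corollaries 2–4 of [1], Theorem 6 of [2], and the results of [13, 15, 21] for self-mappings of $\mathbb R^m$. Theorem 2 is complementary, since its hypothesis is quantitative. To our knowledge, neither it nor its critical exponents were known. The earlier techniques that we borrow are credited where they are used.

Section 2 fixes the notation and recalls the tools. Section 3 proves the existence results, Section 4 proves their sharpness, and Section 5 concludes.

## 2 Notions and Terminology

We write $\mathrm{cl}$, $\mathrm{int}$ and $\mathrm{bd}$ for closure, interior and boundary. The open ball of radius $R$ about the origin is $B_R$, and $\mathcal H^k$ is the $k$-dimensional Hausdorff measure. We set
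$$d(x)=1+\|x\|,\qquad t_+=\max\{t,0\}.$$
A locally Lipschitz $F:\mathbb R^m\to\mathbb R^m$ is differentiable almost everywhere (a.e.), and we let $J_F=\det\nabla F$. The mapping is *norm-coercive* if $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. In that case it maps closed sets to closed sets.

**Definition 1 (Variational Inequality [8]).** Let $K\subseteq\mathbb R^m$ be nonempty, closed and convex. A solution of VI$(K,F)$ is a point $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$.

The solutions of VI$(\mathbb R^m,F)$ are the zeros of $F$. With $\Pi_K$ the Euclidean projection, the natural and normal mappings are
$$F_K^{\rm nat}(v)=v-\Pi_K[v-F(v)],\qquad F_K^{\rm nor}(v)=v-\Pi_K[v]+F(\Pi_K[v]).$$
The first is used only when $F$ is defined on all of $\mathbb R^m$.

**Lemma 1 (Propositions 1.5.8 and 1.5.9 [8]).** *VI$(K,F)$ has a solution if and only if $F_K^{\rm nor}$ has a zero. The same holds for $F_K^{\rm nat}$.*

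**Definition 2 (Generalized Jacobian [5]).** The set $\partial F(x)$ is the convex hull of all limits of $\nabla F(x^k)$ along points of differentiability $x^k\to x$. It has *maximal rank* if all of its matrices are non-singular.

This set is compact and convex. If $\partial F(x)=\{M\}$, then $F-M$ has arbitrarily small Lipschitz constant on small neighborhoods of $x$.

**Lemma 2 (Area, Degree and Piola Formulas [9, 10]).**

*(a) Let $\varphi:\mathbb R^n\to\mathbb R^m$, $n\le m$, be locally Lipschitz, and let $E$ be measurable. Then $\mathcal H^n(\varphi(E))=0$ if and only if $\operatorname{rank}\nabla\varphi<n$ a.e. in $E$.*

*(b) Let $F:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, let $\Omega$ be bounded and open, and let $B$ be an open ball disjoint from $F(\mathrm{bd}\,\Omega)$. For $y\in B$ and continuous $\eta$ vanishing outside $B$,*
$$\int_\Omega\eta(F)J_F=\deg(F,\Omega,y)\int\eta .$$
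*If this degree is non-zero, then $B\subseteq F(\Omega)$.*

*(c) For such $F$, a $C^1$ vector field $V$, and a compactly supported Lipschitz function $\psi$,*
$$\int\psi\,(\operatorname{div}V)(F)\,J_F=-\int\langle\nabla\psi,\operatorname{adj}(\nabla F)\,V(F)\rangle .$$

A *continuum* will mean a compact connected set with more than one point.

**Lemma 3 (Continua [14]).** *Let $X$ be a compact metric space.*

*(a) If $\{x\}$ is a component of $X$, then $x$ has arbitrarily small neighborhoods that are both open and closed.*

*(b) If $X$ is a continuum, then each nonempty open subset of $X$ contains a continuum.*

*(c) Every sequence of nonempty compact connected subsets of $X$ has a subsequence converging in the Hausdorff metric to such a subset.*

## 3 Main Results

We first treat unconstrained VIs. The results allow nonsmooth mappings, so that they can then be applied to the natural and normal mappings.

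### 3.1 Unconstrained VI

#### 3.1.1 Orientation Based Approach

The following property replaces non-singularity.

**Definition 3 (Oriented Mapping).** A locally Lipschitz $F$ is *oriented* on an open set $V$ if:

- (O1) either $J_F\ge0$ a.e. in $V$, or $J_F\le0$ a.e. in $V$;
- (O2) there is no ball in $V$ on which $J_F=0$ a.e.;
- (O3) $\partial F(x)$ is a singleton for a.e. $x\in V$ with $\operatorname{rank}\nabla F(x)=m-1$.

We let $S_F$ be the closed set of points that have no neighborhood on which $F$ is oriented.

A $C^1$ mapping is oriented if $J_F$ does not change sign and is non-zero on a dense set. A locally Lipschitz mapping is oriented if $J_F>0$ a.e., or if $J_F<0$ a.e. In particular, $F$ is oriented near $x$ when $\partial F(x)$ has maximal rank, since the determinant then has one strict sign on a neighborhood of this compact convex set.

An oriented mapping need not be open. We will show that the values at which openness fails are too few to form the boundary of a closed range.

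**Definition 4 (Thin Set).** A subset of $\mathbb R^m$ is *thin* if it is covered by countably many compact sets $T$, each of one of two types:

- (T1) $\mathcal H^{m-1}(T)=0$;
- (T2) $m\ge2$ and, after a permutation of the coordinates, $T$ is the graph of a continuous function on a compact nowhere dense set $A\subset\mathbb R^{m-1}$.

The next lemma extends the separation argument of [21] to sets of type (T2), which may have positive $\mathcal H^{m-1}$ measure.

**Lemma 4.** *Let $W\subseteq\mathbb R^m$ be open and connected. Let $E\subseteq W$ be closed in $W$ and have positive Lebesgue measure. If $E\setminus\mathrm{int}\,E$ is thin, then $E=W$.*

*Proof.* Thin sets have Lebesgue measure zero, so $O_1=\mathrm{int}\,E$ is nonempty. Suppose that $E\ne W$, and put
$$O_2=W\cap\mathrm{int}\,\mathrm{cl}(W\setminus E),\qquad \Sigma=W\setminus(O_1\cup O_2).$$
The sets $O_1,O_2$ are disjoint, open and nonempty, so $\Sigma\neq\emptyset$. The set $\Sigma$ is closed in $W$ and lies in $E\setminus\mathrm{int}\,E$. Each of its points belongs to $\mathrm{cl}\,O_1\cap\mathrm{cl}\,O_2$.

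By Baire's theorem in $\Sigma$, there are a ball $B\subseteq W$ centered at some $y\in\Sigma$ and a set $T$ of type (T1) or (T2) such that $\Sigma\cap B\subseteq T$. Hence every connected subset of $B\setminus T$ lies in $O_1$ or in $O_2$.

Suppose $T$ has type (T1). Choose balls $B'\subseteq B\cap O_1$ and $B'+v\subseteq B\cap O_2$. Each segment $[x,x+v]$ with $x\in B'$ meets $T$. Thus the orthogonal projection of $T$ along $v$ contains that of $B'$, contradicting $\mathcal H^{m-1}(T)=0$.

Suppose $T$ has type (T2). Write $y=(y',y_m)$, and take a neighborhood $D\times I\subseteq B$ of $y$, with $D$ an open ball and $I$ an open interval. Choose $t_0\in I$ with $(y',t_0)\notin T$, and shrink $D$ so that $D\times\{t_0\}$ misses $T$. The set
$$(D\times\{t_0\})\cup((D\setminus A)\times I)$$
is connected and misses $T$. It is dense in $D\times I$, so it meets both $O_1$ and $O_2$. This is again a contradiction. ∎

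Step 1 of the next proof is the degree argument of Titus and Young [23]. The slicing in Step 3 follows an idea used by Šverák [22] for deformations with a.e. positive determinant. Step 2 handles singular sets of positive measure.

**Lemma 5.** *If $F$ is oriented on an open set $V$, then $F(V)\setminus\mathrm{int}\,F(V)$ is thin.*

*Proof. Step 1: reduction to continua.* Let $x\in V$ and $y=F(x)$, and suppose that $V\cap F^{-1}(y)$ contains no continuum. Apply Lemma 3(a) to the intersection of $F^{-1}(y)$ with a small closed ball about $x$. A small neighborhood of the resulting open and closed subset is a bounded open set $\Omega\ni x$ with $\mathrm{cl}\,\Omega\subset V$ and $y\notin F(\mathrm{bd}\,\Omega)$.

In Lemma 2(b), take $\eta\ge0$ supported near $y$ with $\eta(y)>0$. The left side is non-zero by (O1) and (O2), so $y\in\mathrm{int}\,F(V)$.

It remains to show that the values $y$ for which $V\cap F^{-1}(y)$ contains a continuum $\Gamma$ form a thin set. For $m=1$ there are none, by (O2). Let $m\ge2$.

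Call an open subset of $V$ a *chart* if, for some $i,j$, the mapping
$$\Lambda(x)=\big((F_l(x))_{l\ne i},\,x_j\big)$$
is a homeomorphism from it onto an open box $P\times I\subseteq\mathbb R^{m-1}\times\mathbb R$. Let $U$ be the union of all charts. Countably many charts cover $U$.

If $x\in V$ and $\partial F(x)=\{M\}$ with $\operatorname{rank}M=m-1$, then $x\in U$. Indeed, deleting a suitable row $i$ and column $j$ of $M$ leaves a non-singular matrix. Near $x$, the mapping $\Lambda$ is then a small Lipschitz perturbation of an invertible linear mapping. By (O3), the set
$$N=\{x\in V\setminus U:\ \nabla F(x)\text{ does not exist or has rank }m-1\}$$
therefore has measure zero.

*Step 2: continua that meet $U$.* In a chart, after permuting the target coordinates, we have $F(\Lambda^{-1}(u,t))=(u,g(u,t))$ with $g$ continuous. If $\Gamma$ meets the chart, it has a subcontinuum there, by Lemma 3(b). The image of this subcontinuum under $\Lambda$ is a vertical segment. Hence $y$ lies in one of the countably many sets
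$$\{(u,g(u,t_1)):u\in A\},\qquad A=\{u\in P':g(u,\cdot)\text{ is constant on }[t_1,t_2]\},$$
where $P'\subset P$ is a compact rational box and $t_1<t_2$ are rational points of $I$.

Each $A$ is compact. If $A$ had interior points, $F$ would map a nonempty open set into a graph, which has measure zero. By Lemma 2(a), this contradicts (O2). So these sets have type (T2).

*Step 3: continua that miss $U$.* Take compact sets $X_k\subseteq V\setminus U$ such that every compact subset of $V\setminus U$ lies in one of them. Fix $k$, a coordinate $j$, and rationals $a<b$. Let $T$ be the set of $y$ for which $X_k\cap F^{-1}(y)$ contains a continuum meeting both $\{x_j=a\}$ and $\{x_j=b\}$. By Lemma 3(c), $T$ is compact. These countably many sets cover the remaining values.

By Fubini's theorem, some hyperplane $H=\{x_j=t\}$ with $a<t<b$ satisfies $\mathcal H^{m-1}(H\cap N)=0$. Every $y\in T$ has a preimage $x\in H\cap X_k$ that is not isolated in $F^{-1}(y)$. If $\nabla F(x)$ exists, it must be singular. Thus either $x\in N$ or $\operatorname{rank}\nabla F(x)\le m-2$. Lemma 2(a), applied to $F|_H$, gives $\mathcal H^{m-1}(T)=0$. ∎

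We can now prove the first main result.

**Theorem 1.** *Let $F:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz. Then VI$(\mathbb R^m,F)$ has a solution under each of the following conditions.*

*(a) The range of $F$ is closed, and $F$ is oriented near every $x$ with $F(x)\ne0$.*

*(b) The range of $F$ is closed, $J_F$ is not a.e. zero, and $\mathcal H^{m-1}(F(S_F))=0$. In this case $F$ is surjective.*

*(c) $F$ is norm-coercive, and it is oriented near every $x$ such that $F(x)\ne0$ and $M^TF(x)=0$ for some $M\in\partial F(x)$.*

*Proof.* In each case the range is closed. Cover $\mathbb R^m\setminus S_F$ by countably many open sets on which $F$ is oriented. By Lemma 5, the boundary of the range lies in the union of $F(S_F)$ and a thin set.

(b) The set $F(S_F)$ is a countable union of compact sets of type (T1). The range has positive measure by Lemma 2(a). Now apply Lemma 4 with $W=\mathbb R^m$.

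(a) If $F$ had no zero, then $S_F$ would be empty. By (O2) and part (b), $F$ would be surjective, a contradiction.

(c) Let $\bar y$ be a point of least norm in the range, and suppose that $\bar y\ne0$. Every $x\in F^{-1}(\bar y)$ minimizes $\|F\|^2$. By Clarke's chain rule [5], $M^TF(x)=0$ for some $M\in\partial F(x)$. Hence $\bar y\notin F(S_F)$.

The set $F(S_F)$ is closed, so it misses an open ball $W$ about $\bar y$. By (O2) and Lemma 2(a), the range meets $W$ in a set of positive measure. By Lemma 4, the range contains $W$, contrary to the choice of $\bar y$. ∎

For smooth mappings, the theorem takes the following form.

**Corollary 1.** *Let $F:\mathbb R^m\to\mathbb R^m$ be $C^1$ with closed range. Then VI$(\mathbb R^m,F)$ has a solution in either of the following cases.*

*(a) On the open set $\{F\neq0\}$, the determinant $J_F$ does not change sign locally and is non-zero on a dense subset.*

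*(b) $F$ is real analytic, $J_F\ge0$ everywhere, and $J_F>0$ at one point.*

*Proof.* Apply Theorem 1(a). In case (b), the zeros of the analytic function $J_F$ are nowhere dense. ∎

**Remark.** Identify $\mathbb R^2$ with $\mathbb C$, and let $F(x)=(x_1-1+\mathrm i\,x_1^2x_2)^2$. The expression in parentheses takes every value with real part different from $-1$, so the range is the whole plane, and Corollary 1(b) applies. However, $F=1$ on the line $x_1=0$. Thus $F$ is not norm-coercive and is singular along a line of non-solutions, so the theorems quoted from [1, 2, 13, 15, 21] do not cover it.

#### 3.1.2 Averaging Approach

Closedness of the range can be hard to verify. We now remove it, together with all pointwise conditions on the determinant. For $\rho>0$ and $z\in\mathbb Z^m$, let $Q_z=\rho(z+[0,1]^m)$.

**Assumption 1.** The mapping $F:\mathbb R^m\to\mathbb R^m$ is Lipschitz, and there are $\rho,c>0$ and $\beta\ge0$ such that
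$$\int_{Q_z}J_F\ \ge\ c\,d(z)^{-\beta}\qquad\text{for all but finitely many }z\in\mathbb Z^m.\tag{1}$$

The determinant may vanish or be negative on most of every cube.

The next proof tests the Piola formula against a radial field, and then computes the degree on a component of a sublevel set. This scheme comes from proofs of Reshetnyak-type theorems [12, 16], which assume pointwise distortion inequalities. Here it has to be run at a scale large enough for the averages (1) to take their place.

**Theorem 2.** *Let Assumption 1 hold, and suppose that either*

*(a) $\beta<\dfrac1{m+1}$, or*

*(b) $\beta<\dfrac1m$ and $J_F\ge0$ a.e. outside a bounded set.*

*Then VI$(\mathbb R^m,G)$ has a solution for every continuous $G$ with $\sup\|G-F\|<\infty$. In particular, $F$ is surjective.*

*Proof.* By rescaling, we may take $\rho=1$. If $m=1$, summing (1) shows that $F(x)\to\pm\infty$ as $x\to\pm\infty$, and the result follows. Let $m\ge2$.

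Put $\beta_0=\beta$ in case (a), and $\beta_0=0$ in case (b). Choose successively $\alpha$, a number $a\in(m-1,m)$, and an integer $k\ge m$ such that
$$\beta_0<\alpha<1-m\beta,\qquad a\beta<(1-\alpha)(a-m+1),\qquad k(\alpha-\beta_0)\ge m.\tag{2}$$
The first choice is possible by hypothesis. The second is possible because its inequality holds at $a=m$. Let $R$ be large, and set $s=R^\alpha$. The positive constants $c,C$ below may change from line to line, but do not depend on $R$.

*Step 1: a weighted form of (1).* Let $v$ vanish outside $B_R$, satisfy $0\le v\le C$, and have Lipschitz constant at most $C/s$. We claim that
$$\int v^kJ_F\ \ge\ c\int v^k d^{-\beta}-C.\tag{3}$$
There are finitely many cubes on which (1), or the sign condition in case (b), fails. They contribute bounded amounts to both integrals.

Let $Q_z$ be any other cube that meets $B_R$, and put $M=\max_{Q_z}v$. On this cube, $0\le M^k-v^k\le CM^{k-1}/s$. Moreover,
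$$\int_{Q_z}|J_F|\le CR^{\beta_0}\int_{Q_z}J_F .$$
In case (a), this follows from (1) and the boundedness of $J_F$. In case (b), it is immediate. Therefore
$$\int_{Q_z}v^kJ_F\ \ge\ \big(M^k-CR^{\beta_0-\alpha}M^{k-1}\big)\int_{Q_z}J_F\ \ge\ \big(\tfrac12M^k-CR^{-m}\big)\int_{Q_z}J_F,$$
where the last step uses Young's inequality and (2). Since $c\,d(z)^{-\beta}\le\int_{Q_z}J_F\le C$, and at most $CR^m$ cubes meet $B_R$, summation gives (3).

*Step 2: the residual is small only on a small set.* Define
$$h(y)=\Big(1+\frac{\|y\|^2}{s^2}\Big)^{-a/2},\qquad V(y)=h(y)\,y,\qquad g=\operatorname{div}V=h\cdot\Big(m-\frac{a\|y\|^2}{s^2+\|y\|^2}\Big).$$
Then $(m-a)h\le g\le mh$ and $\|V\|\le s\,h^{1-1/a}$. The function $g^{1/k}$ is a fixed bounded Lipschitz function of $y/s$.

Let $u(x)=(1-\|x\|/R)_+$ and $I=\int u^kh(F)$. Since $s\le R$, inequality (3) applies to $v=u\,g(F)^{1/k}$. Combining it with Lemma 2(c) and Hölder's inequality, we obtain
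$$cR^{-\beta}I-C\ \le\int u^kg(F)J_F\ \le\ \frac{Cs}R\int u^{k-1}h(F)^{1-1/a}\ \le\ \frac{Cs}{R}\,I^{1-1/a}R^{m/a}.$$
The last step uses $a>1$ and $k-1\ge k(1-1/a)$. It follows that
$$I\le CR^\beta+CR^{m+a(\alpha+\beta-1)}=o\big(R^{1+(m-1)\alpha}\big).\tag{4}$$
Indeed, $\beta<1$, and by (2),
$$m+a(\alpha+\beta-1)-1-(m-1)\alpha=a\beta-(1-\alpha)(a-m+1)<0 .$$

*Step 3: a bounded component.* For large $R$ we have $\|F(0)\|\le s/4$ and $s\le R/4$. Let $\Omega$ be the component of $\{\|F\|<s\}$ that contains the origin.

Suppose that $\Omega\not\subseteq B_{R/2}$. By connectedness, $\Omega$ contains a point of each norm $0,2s,4s,\dots$ up to $R/2$. The open balls of radius $s$ about these points are disjoint. On them, $u\ge1/4$ and $\|F\|\le Cs$. Hence
$$I\ge c\,(R/s)\,s^m=cR^{1+(m-1)\alpha},$$
which contradicts (4) for large $R$. Thus $\Omega\subseteq B_{R/2}$, and $\|F\|=s$ on $\mathrm{bd}\,\Omega$.

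*Step 4: the degree.* Let $v=1-\|F\|/s$ on $\Omega$, and $v=0$ elsewhere. This function satisfies the conditions of Step 1, and $v\ge1/2$ on a ball $B_{cs}$. By (3),
$$\int_\Omega(1-\|F\|/s)^kJ_F\ \ge\ c\,s^{m-\beta}-C>0$$
for large $R$. Lemma 2(b) gives $\deg(F,\Omega,0)>0$.

Finally, take $R$ so large that also $s>\sup\|G-F\|$. The linear homotopy from $F$ to $G$ has no zero on $\mathrm{bd}\,\Omega$. So $\deg(G,\Omega,0)>0$, and $G$ has a zero. Taking $G=F-q$ with $q\in\mathbb R^m$ gives surjectivity. ∎

### 3.2 Constrained VI

Both theorems apply to an arbitrary closed convex set.

**Corollary 2.** *Let $K$ be nonempty, closed and convex, let $F$ be locally Lipschitz, and let $\Phi$ be $F_K^{\rm nat}$ or $F_K^{\rm nor}$.*

*(a) If $\Phi$ satisfies one of the conditions of Theorem 1, then VI$(K,F)$ has a solution. In particular, it suffices that $\Phi$ has closed range and $J_\Phi>0$ a.e. on $\{\Phi\ne0\}$.*

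*(b) If $\Phi$ satisfies the hypotheses of Theorem 2, then VI$(K,G)$ has a solution for every continuous $G$ with $\sup\|G-F\|<\infty$.*

*Proof.* The projection is non-expansive. Hence $\Phi$ is locally Lipschitz, and replacing $F$ by $G$ changes $\Phi$ by at most $\sup\|G-F\|$. Apply Theorems 1 and 2, and Lemma 1. ∎

For polyhedral sets, the conditions can be written in terms of $\nabla F$ alone. The next result uses a nonlinear and degenerate form of Robinson's coherent orientation [20]. For a face $P$ of $K$, let the columns of $E_P$ be an orthonormal basis of the subspace parallel to $P$.

**Corollary 3.** *Let $K$ be a nonempty polyhedron, and let $F$ be $C^1$ near $K$. Suppose that, for every face $P$ of positive dimension (including $K$),*
$$\det\big(E_P^T\nabla F(x)E_P\big)>0\qquad\text{for all $x$ in a dense subset of }P.$$
*Then VI$(K,F-q)$ is solvable for every $q\in\mathbb R^m$ if and only if the set of $q$ for which it is solvable is closed.*

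*Proof.* By Lemma 1, that set is the range of $\Phi=F_K^{\rm nor}$. For each face $P$, form the sum of the relative interiors of $P$ and of its normal cone. These open sets cover $\mathbb R^m$ up to a null set. On each of them, $\Pi_K$ is affine with linear part $E_PE_P^T$ and is an open mapping into $P$. There $\Phi$ is $C^1$, and
$$J_\Phi(v)=\det\big(I-E_PE_P^T+\nabla F(x)E_PE_P^T\big)=\det\big(E_P^T\nabla F(x)E_P\big),\qquad x=\Pi_K[v].$$
For a vertex, this determinant equals $1$. By continuity and the density assumption, $\Phi$ is oriented on $\mathbb R^m$. If its range is closed, Theorem 1(b) shows that it is surjective. The converse is trivial. ∎

The next result concerns complementarity problems. Cottle's theorem [6] assumes positive bounds on all principal minors at every point. For Lipschitz mappings, one minor on each face suffices, and only on average.

**Corollary 4.** *Let $F$ be Lipschitz on $K=\mathbb R^m_+$. For nonempty $I\subseteq\{1,\dots,m\}$, define $F^I:\mathbb R_+^I\to\mathbb R^I$ by $F^I(x_I)=F_I(x_I,0)$. Suppose that there are $c>0$ and $0\le\beta<1/(m+1)$ such that*
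$$\int_{z+[0,1]^I}\det\nabla F^I\ \ge\ c\,d(z)^{-\beta}\qquad\text{for all such $I$ and all }z\in\mathbb Z_+^I .$$
*Then VI$(K,G)$ has a solution for every continuous $G$ with $\sup_K\|G-F\|<\infty$. If each $\det\nabla F^I$ is non-negative a.e., then $\beta<1/m$ suffices.*

*Proof.* Consider the orthant on which exactly the coordinates $v_i$, $i\in I$, are positive. There $\nabla F_K^{\rm nor}(v)$ is block triangular, with determinant $\det\nabla F^I(v_I)$, or $1$ if $I$ is empty. Thus $F_K^{\rm nor}$ satisfies Assumption 1 with $\rho=1$, and Corollary 2(b) applies. ∎

## 4 Sharpness

Throughout this section, $m\ge2$ and $x=(x',x_m)$.

### 4.1 The Conditions of Theorem 1

None of (O1)–(O3) can be dropped. The mappings $(x',1+x_m^2)$ and $(x',1+(x_m)_+^2)$ have closed range and no zero. The first violates only (O1), and the second violates only (O2).

For (O3), take a compact nowhere dense set $E_0\subset[0,1/4]$ of measure $\varepsilon>0$, and let $E=E_0+\mathbb Z$. Put
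$$\varphi(t)=t-\frac3{2\varepsilon}\int_0^t\mathbf 1_E,\qquad F(x)=\big(\varphi(x_1),\ 1+\operatorname{dist}(x_1,E)\,e^{x_2},\ x_3,\dots,x_m\big).$$
Then $J_F=\operatorname{dist}(x_1,E)e^{x_2}$ a.e., so (O1) and (O2) hold.

We have $\varphi(t+1)=\varphi(t)-1/2$, and $\varphi'=1$ on $(1/4,1)$. Hence $\varphi(\mathbb R\setminus E)=\mathbb R$. Also $\varphi(E)=\mathbb R$: the smallest $t$ with $\varphi(t)\le y$ satisfies $\varphi(t)=y$, and it lies in $E$ because $\varphi$ is locally increasing off $E$. So the range of $F$ is the closed half-space $\{y_2\ge1\}$, which omits the origin. In particular, Corollary 1(a) does not extend to locally Lipschitz mappings.

Finally, the closed range cannot be replaced by attainment of $\inf\|F\|$, which is all that the proof in [1] uses. The analytic mapping $(x_1,1+x_1^2e^{x_2},x_3,\dots,x_m)$ is oriented and attains its least norm, but it has no zero.

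### 4.2 The Exponents of Theorem 2

For a $C^1$ Lipschitz mapping, the pointwise bound $J_F\ge c\,d^{-1}$ gives surjectivity by Hadamard's theorem. We show that averaging lowers the critical exponent to exactly the values in Theorem 2.

The construction starts from Zorich's folding of $\mathbb R^{m-1}$ onto the sphere [24]. Deforming such foldings from one layer to the next is an idea of Rickman [19] and of Drasin and Pankka [7]. The deformation needed here can be obtained from rotations.

**Lemma 6.** *There is a Lipschitz mapping $(t,u_1,u')\mapsto Y_t(u_1,u')$ from $[0,1]\times\mathbb R\times\mathbb R^{m-2}$ into the unit sphere of $\mathbb R^m$ such that:*

*(i) $Y_1(u_1,u')=Y_0(2^{-(m-2)}u_1,\,2u')$;*

*(ii) $Y_t(-u_1,u')=Y_t(u_1,u')$ whenever a coordinate of $u'$ is an integer;*

*(iii) $\det[Y,\partial_{u_1}Y,\dots,\partial_{u_{m-1}}Y]\ge c_0>0$ a.e.*

*Proof.* For $m=2$, take $Y_t(u_1)=(\cos u_1,\sin u_1)$. Let $m\ge3$. For $u\in\mathbb R^{m-1}$, put
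$$b_i(u)=2\operatorname{dist}(u_i,2\mathbb Z)-1,\qquad \sigma(u)=(-1)^{\sum_i\lfloor u_i\rfloor}.$$
Let $Z(u)$ be the unit vector in the direction of $\big(b(u),\,\sigma(u)(1-\|b(u)\|_\infty)\big)$.

The mapping $Z$ is Lipschitz. It sends each unit lattice cube onto a closed hemisphere in a bi-Lipschitz way, and it sends the faces into the equator. Reflecting $u$ in a face reflects $Z(u)$ in the equator. So $Z$ has the same orientation on all cubes.

Two points $u,\tilde u$ have the same image exactly when $\tilde u_i\in\epsilon_iu_i+2\mathbb Z$ for some signs $\epsilon_i$ with product $1$. Doubling one coordinate preserves this relation. We may therefore define self-mappings $D_i$ of the sphere by
$$D_i(Z(u))=Z(u_1,\dots,2u_i,\dots,u_{m-1}).$$
Each $D_i$ is Lipschitz. It is bi-Lipschitz and orientation preserving on each of finitely many pieces that cover the sphere.

For $2\le i\le m-1$, let $O_i\in SO(m)$ exchange $y_1$ and $y_i$ and change the sign of $y_m$. Let $\tau_i$ replace $(u_1,u_i)$ by $(-u_i,u_1)$. Then $O_iZ=Z\tau_i$, which gives $D_i=O_iD_1O_i^{-1}$.

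Choose smooth paths $O_i(t)$ in $SO(m)$ from the identity to $O_i$, and set
$$D_{i,t}=O_i(t)D_1O_i(t)^{-1},\qquad Y_t=D_{2,t}\circ\dots\circ D_{m-1,t}\circ Z .$$
Then $Y_0(u_1,u')=Z(2^{m-2}u_1,u')$ and $Y_1(u_1,u')=Z(u_1,2u')$, which proves (i). Property (ii) is inherited from $Z$. By the chain rule, the determinant in (iii) has one sign and is bounded away from zero, uniformly in $t$. Composing with a fixed reflection, if necessary, makes it positive. ∎

The next lemma provides a model for both exponents.

**Lemma 7.** *For $\kappa\in\{0,1/m\}$, there is a locally Lipschitz $\Psi:\mathbb R^m\to\mathbb R^m\setminus\{0\}$ such that, a.e.,*
$$\|\nabla\Psi\|\le C\,d^{\kappa},\qquad J_\Psi\ge0,\qquad J_\Psi\ge c\,d^{\,m\kappa-1/m}\ \text{ on }\{|x_m|\ge1\}.$$
*If $\kappa=0$, then $J_\Psi>0$ a.e.*

*Proof. Step 1: coordinates.* Let
$$\mathcal P=\{(r,\ell,w)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}:\ r\ge0,\ \ell\ge0,\ 0\le w_i\le1+r\}.$$
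Each of $r$, $\ell$, $w_i$ and $1+r-w_i$ increases strictly in the direction $e=(2,1,\dots,1)$. So $\mathcal P$ is the epigraph, in that direction, of a maximum of finitely many affine functions. This gives a piecewise affine bi-Lipschitz mapping $\Lambda$ of $\{x_m\ge0\}$ onto $\mathcal P$, with constant determinant, such that
$$\Lambda(x',0)\in\mathrm{bd}\,\mathcal P,\qquad \Lambda(x',x_m)=\Lambda(x',0)+x_me.$$
For $x\in\mathbb R^m$, write $(r,\ell,w)=\Lambda(x',|x_m|)$ and $\zeta=w/(1+r)$. Then $r\ge2|x_m|$, and $1+r+\ell$ is comparable to $d(x)$.

*Step 2: the mapping.* Put $p=1-1/m$, so that $\kappa\le p$, and let $\lambda=(\max\{1,r\}+\ell)^\kappa$. Define
$$\begin{aligned}
\theta&=r\big((1+\ell)^p-1\big),& f&=\lambda(1+\ell)^{-p} &&\text{for }r\le1,\\
\theta&=(r+\ell)^p-r^p,& f&=\lambda\Big(r^p-1+\frac1{1+\theta}\Big)&&\text{for }r\ge1 .
\end{aligned}$$
The definitions agree at $r=1$, and $f>0$.

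Fix $r_0\ge2$, to be chosen below. Write $\max\{1,r/r_0\}=2^{m(j+t)}$, with an integer $j\ge0$ and $t\in[0,1)$. Set
$$\Theta=Y_t\big(\pm2^{-(m-2)j}\theta,\ 2^j\zeta\big),\qquad\Psi=f\,\Theta,$$
where $\pm$ is the sign of $x_m$.

By Lemma 6(i), $\Theta$ is continuous where $j$ changes. On $\{x_m=0\}$, either $\theta=0$ or some $\zeta_i\in\{0,1\}$. By Lemma 6(ii), the two signs agree there. Thus $\Psi$ is locally Lipschitz and has no zero.

*Step 3: the gradient.* The number $2^j$ is comparable to $(1+r)^{1/m}$. For $r\ge1$ we have $\|\nabla\theta\|\le Cr^{-1/m}$, and for $r\le1$ we have $\|\nabla\theta\|\le C(1+\ell)^p$. Consequently,
$$f\le\lambda(1+r)^p,\quad \|\nabla f\|\le C\lambda,\quad f\|\nabla\theta\|\le C\lambda(1+r)^{\frac{m-2}m},\quad\|\nabla t\|+\|\nabla\zeta\|\le\frac C{1+r}.$$
It follows that
$$\|\nabla\Psi\|\le\|\nabla f\|+Cf\big(\|\nabla t\|+2^{-(m-2)j}\|\nabla\theta\|+2^j\|\nabla\zeta\|\big)\le C\lambda\le Cd^\kappa .$$

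*Step 4: the determinant.* First let $x_m>0$. Regard $\Theta$ as a function of $(r,\theta,\zeta)$, and put
$$A=\det[\Theta,\Theta_\theta,\Theta_\zeta],\qquad B=\det[\Theta,\Theta_r,\Theta_\zeta],$$
where $\Theta_\zeta$ stands for $m-2$ columns. The powers of $2$ cancel in $A$, so $A\ge c_0$. For $r<r_0$, we have $B=0$. For $r>r_0$,
$$|B|\le C_0\,2^{(m-2)j}/r\le C_0\,r^{-2/m},$$
where $C_0$ does not depend on $r_0$.

For $r>1$, use $(r,\theta,\zeta)$ as coordinates. Since $\lambda=(\theta+r^p)^{\kappa/p}$, we have $f_r\ge p\lambda r^{-1/m}$ and $|f_\theta|\le2\lambda$. Choose $r_0$ with $r_0^{1/m}\ge4C_0/(pc_0)$. All derivatives of $\Theta$ are tangent to the sphere, so
$$\det\frac{\partial\Psi}{\partial(r,\theta,\zeta)}=f^{m-1}(f_rA-f_\theta B)\ \ge\ \tfrac12pc_0\,\lambda f^{m-1}r^{-1/m}>0 .$$
Passing to the coordinates $(r,\ell,w)$ multiplies this by $p(r+\ell)^{-1/m}(1+r)^{2-m}$. For $r\ge2$ we have $f\ge c\lambda r^p$. Since $p(m-1)-1/m+2-m=0$, we obtain
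$$\det\frac{\partial\Psi}{\partial(r,\ell,w)}\ \ge\ c\,\lambda^m(r+\ell)^{-1/m}\ \ge\ c\,d(x)^{m\kappa-1/m}\qquad\text{for }r\ge2 .$$
This covers all points with $x_m\ge1$.

For $r<1$, we have $f=(1+\ell)^{\kappa-p}$, and $\Theta$ depends only on $(\theta,\zeta)$. Hence
$$\det\frac{\partial\Psi}{\partial(r,\ell,\zeta)}=-f^{m-1}f_\ell\,\theta_r\,A\ \ge\ 0,$$
with strict inequality a.e. if $\kappa=0$.

For $x_m<0$, both $A$ and the determinant of $x\mapsto(r,\ell,w)$ change sign, while the bound on $|B|$ is unchanged. So $J_\Psi$ has the same sign, and obeys the same bounds, in both half-spaces. Composing $\Psi$ with a reflection, if necessary, completes the proof. ∎

Both parts of Theorem 2 now fail at their endpoints.

**Theorem 3.** *For every $m\ge2$, there are Lipschitz mappings $F:\mathbb R^m\to\mathbb R^m$ such that VI$(\mathbb R^m,F)$ has no solution and (1) holds for all $z\in\mathbb Z^m$:*

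*(a) with $\beta=1/(m+1)$;*

*(b) with $\beta=1/m$ and $J_F>0$ a.e.*

*Proof.* (b) Take $F=\Psi$ from Lemma 7 with $\kappa=0$, and let $\rho=2$. At least half of each cube lies in $\{|x_m|\ge1\}$, so (1) holds.

(a) Let $\gamma=1/(m+1)$, so that $1-\gamma=m\gamma$. Take $\Psi$ with $\kappa=1/m$, and put
$$T(x)=d(x)^{-\gamma}x,\qquad F_0=\Psi\circ T.$$
The matrix $\nabla T$ is symmetric, with eigenvalues in $[(1-\gamma)d^{-\gamma},d^{-\gamma}]$. Also $d(T(x))$ is comparable to $d(x)^{m\gamma}$. By Lemma 7, $F_0$ is Lipschitz, has no zero, and satisfies a.e.
$$J_{F_0}\ge0,\qquad J_{F_0}\ge c\,d^{-\gamma}\ \text{ on }\{|x_m|\ge d(x)^\gamma\}.\tag{5}$$
Let $\rho=1$, and call the integral of the determinant over a cube its *mass*. We will move mass into the cubes near $\{x_m=0\}$.

*Moving mass across one face.* Let $o$ be the center of a face orthogonal to the $x_m$-axis. On the ball $o+B_{1/2}$, precompose $F_0$ with
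$$o+\xi\ \mapsto\ o+\big(2\|\xi\|-\tfrac12\big)_+\frac{\xi}{\|\xi\|}.$$
This fixes the boundary sphere. It maps each half of the annulus $1/4<\|\xi\|<1/2$ diffeomorphically onto the corresponding half of the ball, so no mass changes. The new mapping equals $y_0=F_0(o)\ne0$ on $o+B_{1/4}$. On that smaller ball, replace it by
$$y_0+\tau\,O\,b(\xi),\qquad b(\xi)=\chi(\xi)\,(\xi',1),\qquad\chi(\xi)=\big(\tfrac14-\|\xi\|\big)_+ .$$
Here $\tau\ge0$, and $O$ is an orthogonal matrix with last column $y_0/\|y_0\|$. The component of the new value along $y_0$ is at least $\|y_0\|$, so no zero is created.

The determinant $J_b=\chi^{m-1}\partial_m\chi$ is odd in $\xi_m$, and is positive in the lower half of the ball. Thus a mass $\nu\tau^m$, with a fixed $\nu>0$, passes from one of the two adjacent cubes to the other. We choose the direction through the sign of $\det O$.

The balls $o+B_{1/2}$ are disjoint. Hence any uniformly bounded family of such transfers can be made at once, and the resulting mapping $F$ is Lipschitz and has no zero.

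*Choosing the transfers.* Fix $z'\in\mathbb Z^{m-1}$, and write $Q^i=Q_{(z',i)}$ for $i\ge0$. Let $N=\lceil C_1d(z')^\gamma\rceil$. For $C_1$ large, independently of $z'$, all cubes $Q^i$ with $i\ge N$ lie in $\{x_m\ge d(x)^\gamma\}$. By (5), they satisfy (1) with $\beta=\gamma$.

For $i<2N$, the number $d((z',i))$ is comparable to $d(z')$. So there is $\mu=c\,d(z')^{-\gamma}$ such that each $Q^i$ with $N\le i<2N$ has mass at least $2\mu$. The cubes with $i<N$ have non-negative mass.

For $1\le i<2N$, move the mass $\mu\min\{i,2N-i\}$ from $Q^i$ to $Q^{i-1}$. Each transfer is at most $N\mu\le C$. Every cube with $i<N$ gains $\mu$, every cube with $N\le i<2N$ loses $\mu$, and the others are unchanged. Treating the lower half-space symmetrically gives (1) for all $z$, with $\beta=\gamma$. ∎

Table 1 compares our hypotheses with those of the closest earlier results. A plus sign marks a hypothesis that is assumed or that follows from norm-coercivity.

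**Table 1: Hypotheses of the existence results**

| | [1, Thm 2] | [2, Thm 6] | [15] | [21] | Thm 1(a) | Thm 2(a) |
|---|---|---|---|---|---|---|
| Continuous differentiability | + | − | + | + | − | − |
| Norm-coercivity | − | + | + | − | − | − |
| Closed range | + | + | + | + | + | − |
| Singular non-solutions have dimension $<m-1$ | + | − | − | + | − | − |
| Pointwise sign or regularity condition | + | + | + | + | + | − |
| Global Lipschitz bound and (1) | − | − | − | − | − | + |

## 5 Conclusions

We relaxed both hypotheses of the existence theorem of [1]. When the range is closed, non-singularity can be replaced by orientation, and none of the three conditions defining it can be dropped. For Lipschitz mappings, a lower bound on the mean determinant gives existence by itself. The critical decay exponent is $1/(m+1)$ in general and $1/m$ for non-negative determinants, and for $m\ge2$ existence fails at both endpoints. Through the natural and normal mappings, the results apply to VIs over arbitrary nonempty closed convex sets.

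## References

[1] S. Arefizadeh and A. Nedić. On non-monotone variational inequalities. arXiv:2510.02724, 2025.

[2] S. Arefizadeh and A. Nedić. Existence of solutions for non-monotone variational inequalities and implications for games. *J. Optim. Theory Appl.*, 210:23, 2026. arXiv:2512.16141.

[3] F. E. Browder. Normal solvability for nonlinear mappings into Banach spaces. *Bull. Amer. Math. Soc.*, 77:73–77, 1971.

[4] P. T. Church. Differentiable maps with non-negative Jacobian. *J. Math. Mech.*, 16:703–708, 1967.

[5] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[6] R. W. Cottle. Nonlinear programs with positively bounded Jacobians. *SIAM J. Appl. Math.*, 14:147–158, 1966.

[7] D. Drasin and P. Pankka. Sharpness of Rickman's Picard theorem in all dimensions. *Acta Math.*, 214:209–306, 2015.

[8] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

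[9] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[10] I. Fonseca and W. Gangbo. *Degree Theory in Analysis and Applications*. Oxford University Press, 1995.

[11] J. Hadamard. Sur les transformations ponctuelles. *Bull. Soc. Math. France*, 34:71–84, 1906.

[12] I. Kangasniemi and J. Onninen. A single-point Reshetnyak's theorem. arXiv:2202.06917, 2022.

[13] P. Liu and S. Liu. On surjectivity of smooth maps into Euclidean spaces and the fundamental theorem of algebra. arXiv:1706.07281, 2017.

[14] S. B. Nadler, Jr. *Continuum Theory: An Introduction*. Marcel Dekker, 1992.

[15] A. Nijenhuis and R. W. Richardson, Jr. A theorem on maps with non-negative Jacobians. *Michigan Math. J.*, 9:173–176, 1962.

[16] J. Onninen and X. Zhong. Mappings of finite distortion: a new proof for discreteness and openness. *Proc. Roy. Soc. Edinburgh Sect. A*, 138:1097–1102, 2008.

[17] S. I. Pohožaev. Normal solvability of nonlinear equations. *Dokl. Akad. Nauk SSSR*, 184:40–43, 1969.

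[18] B. H. Pourciau. Global invertibility of nonsmooth mappings. *J. Math. Anal. Appl.*, 131:170–179, 1988.

[19] S. Rickman. The analogue of Picard's theorem for quasiregular mappings in dimension three. *Acta Math.*, 154:195–242, 1985.

[20] S. M. Robinson. Normal maps induced by linear transformations. *Math. Oper. Res.*, 17:691–714, 1992.

[21] Y. Shi and C. Yu. Critical points and surjectivity of smooth maps. arXiv:1804.10853, 2018.

[22] V. Šverák. Regularity properties of deformations with finite energy. *Arch. Rational Mech. Anal.*, 100:105–127, 1988.

[23] C. J. Titus and G. S. Young. A Jacobian condition for interiority. *Michigan Math. J.*, 1:89–94, 1952.

[24] V. A. Zorich. A theorem of M. A. Lavrent'ev on quasiconformal space maps. *Mat. Sb.*, 74:417–433, 1967.
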